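# Hierarchical Split Federated Learning: Sharp Convergence Bounds for Every Aggregation Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical split federated learning (HSFL) distributes a model over several computing tiers and aggregates each tier at its own interval. The convergence bound of Lin *et al.* charges every tier the square of its interval. We show that, for the same algorithm and assumptions, the charge becomes linear once the interval exceeds $1/(\beta\gamma)$, where $\beta$ is the smoothness constant and $\gamma$ the learning rate. A matching lower bound determines the worst-case error up to a universal constant. We then show that the best iterate obeys a sharp sublinear law that depends on the arithmetic of the intervals. Its error floor grows with exponent $1/2$ when the intervals are equal, and with exponent $k/(k+1)$ when $k$ comparable tiers have pairwise coprime intervals.

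## I. Introduction

Federated learning [1] keeps data on edge devices, but each device must train the entire model. Split federated learning (SFL) [2] moves part of the model to a server. Lin *et al.* [3] extended SFL to $M$ tiers, such as devices, edge servers and a cloud. In their framework, HSFL, model splitting (MS) assigns layers to tiers, and model aggregation (MA) synchronizes tier $m$ every $I_m$ rounds.

Their choice of MS and MA rests on the following bound for $\gamma\le1/\beta$ [3, Theorem 1]:

$$\frac1R\sum_{t=0}^{R-1}\mathbb E\|\nabla f(\bar w^t)\|^2\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}{N}+4\beta^2\gamma^2\sum_{m:I_m>1}I_m^2G_m^2.\tag{1}$$

Here $N$ is the number of clients, $\vartheta$ the initial gap and $\sigma^2$ the gradient variance. The constant $G_m^2$ bounds the second moment of the gradient of tier $m$.

Two effects are missing from (1).

- **Impact of MS:** A tier with small gradients has limited influence on the gradients of all other tiers, even after it has drifted far.
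- **Impact of MA:** Between aggregations, HSFL descends a well-defined objective. The rounds in which all tiers were recently aggregated therefore admit a better guarantee.

Write $a_m=\beta\gamma(I_m-1)$. Our contributions are as follows.

- We replace the last term of (1) by $\sum_mG_m^2\min\{a_m^2,4a_m\}$, with no change to the algorithm and no added assumption (Theorem 1). The new bound is sharp up to a universal constant (Theorem 2).
- For tiers with $a_m\le1/4$, we replace the second-moment bound by a weaker dissimilarity bound, again with a matching lower bound (Theorem 3).
- We bound the error of the best iterate (Theorem 4) and give a matching lower bound for long intervals (Theorem 5). For a common interval, the exponent $2$ in (1) falls to $1/2$.

Theorem 1 gains in order when a tier has $a_m\gg1$ and carries a small share of the total gradient. Theorem 2 shows that HSFL admits no further gain in the parameters of (1).

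Sec. II reviews earlier work and Sec. III describes HSFL. Secs. IV and V analyze the average and the best iterate, and Sec. VI concludes. All proofs are in the Appendix.

## II. Related Work

One line of work assumes bounded second moments. Yu *et al.* [4] obtain a drift term quadratic in the interval for local SGD. Lin *et al.* carry it over to two-tier SFL [5] and to HSFL [3]. Zhao *et al.* [6] recently allowed cut layers that vary across clients and time, charging each layer the square of an effective age. These bounds hold for all $\gamma\le1/\beta$, but they remain quadratic for long intervals.

A second line assumes bounded dissimilarity between clients. It covers local SGD [7], hierarchical SGD [8], SFL [9] and a personalized hierarchical form of SFL [10]. Fang *et al.* [11] remove the dissimilarity assumption in hierarchical federated learning by correcting the gradients. These non-convex results require $\gamma=O(1/(\beta I))$ for the longest interval $I$, so they exclude $a_m\gg1$.

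Lower bounds for local SGD, mainly for convex losses, appear in [12], [13] and [14]. There the whole model shares one interval. We know of no earlier linear or sublinear drift law under the assumptions of [3].

We use several known tools. Lemma 2 applies Landau's inequality [15] to a difference of two translates of the loss. The descent argument follows [4], and the upper bound of Theorem 3 adapts [7] and [8]. The potential behind Theorem 4 is the objective of partial model personalization [16]. The hard instances use the Huber function as in [17], and opposing clients and a noisy piecewise quadratic as in [12] and [13]. The periodic barriers in Theorem 5 are inspired by ratchet models in physics [18].

## III. HSFL Framework

### A. System Model

The model $w=[w_1;\dots;w_M]$ has one block per tier, and $\nabla_m$ denotes the gradient in block $m$. The goal is to minimize

$$f(w)=\frac1N\sum_{n=1}^Nf_n(w),\qquad f_n(w)=\mathbb E\,F_n(w;\xi_n),$$

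starting from a point $w^0$ with $f(w^0)-\inf f\le\vartheta$.

Tier $m$ has $J_m$ computing entities, which partition the clients into groups $\mathcal N_m^j$. The top tier has $J_M=1$. We call the hierarchy *balanced* if the partitions are nested and the groups within each tier have equal size. Only the lower bounds require balance.

### B. Training Procedure

Client $n$ uses the model $w_n^t$ formed by the blocks $w_{m,n}^t$ of its entities, with $w_n^0=w^0$. The step from $t$ to $t+1$ has two stages.

*a) Split training:* The gradients $g_n^t=\nabla F_n(w_n^t;\xi_n^t)$ are computed from fresh independent samples and are unbiased. Each entity of tier $m$ subtracts from its block $\gamma$ times the mean of $g_{m,n}^t$ over its clients.

*b) Sub-model aggregation:* If $I_m$ divides $t+1$, every copy of block $m$ is replaced by the mean over all clients.

We set $I_m=1$ when $J_m=1$, and call tier $m$ *drifting* if $I_m>1$. Its *age* is $\tau_m(t)=t\bmod I_m$. We write

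$$\bar w^t=\frac1N\sum_nw_n^t,\qquad e_t=\mathbb E\|\nabla f(\bar w^t)\|^2,\qquad \mathcal E_R=\frac1R\sum_{t=0}^{R-1}e_t.$$

## IV. Convergence Analysis of the Average Iterate

Throughout, $0<\gamma\le1/\beta$. The letters $c,C$ denote positive universal constants that may change between occurrences. We use the assumptions of [3], with their layer-wise constants summed over each tier.

**Assumption 1 (Smoothness).** Every $\nabla f_n$ is $\beta$-Lipschitz.

**Assumption 2 (Variances and second moments).** For all $m$, $n$ and $w$,

$$\mathbb E\|\nabla_mF_n(w;\xi_n)-\nabla_mf_n(w)\|^2\le\sigma_m^2,\qquad\mathbb E\|\nabla_mF_n(w;\xi_n)\|^2\le G_m^2.$$

We may take $\sigma_m\le G_m$. Put $\sigma^2=\sum_m\sigma_m^2$ and $G^2=\sum_mG_m^2$. Jensen's inequality gives $\|\nabla_mf_n\|\le G_m$, and hence $e_t\le G^2$.

**Lemma 1.** *The drift $D_m^t=\frac1N\sum_n\mathbb E\|w_{m,n}^t-\bar w_m^t\|^2$ is at most $\gamma^2\tau_m(t)^2G_m^2$. Immediately before an aggregation, it is at most $\gamma^2I_m^2G_m^2$.*

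**Lemma 2.** *For every set $\mathcal A$ of tiers and all $n,w,d$,*

$$\|\nabla f_n(w+d)-\nabla f_n(w)\|\le\beta\Big(\sum_{m\notin\mathcal A}\|d_m\|^2\Big)^{1/2}+2\Big(\beta\sum_{m\in\mathcal A}G_m\|d_m\|\Big)^{1/2}.$$

*Proof.* See Appendix A for both lemmas.

Lemma 2 controls the change in the whole gradient, including the blocks whose own gradients are large.

**Theorem 1.** *For all $R\ge1$,*

$$\mathcal E_R\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}N+\sum_mG_m^2\min\{a_m^2,4a_m\}.\tag{2}$$

*Proof.* See Appendix B.

**Theorem 2.** *Fix a balanced hierarchy and any values of the parameters with $R\ge2\max_mI_m$ and $\beta\gamma R\ge1$. Let $B$ be the right side of (2). Some instance satisfying Assumptions 1 and 2 has*

$$\mathcal E_R\ge c\min\{G^2,B\}.$$

*Thus the worst-case value of $\mathcal E_R$ is $\Theta(\min\{G^2,B\})$.*

**Corollary 1.** *For $\varepsilon>0$, define*

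$$K=1+\frac{\sigma^2}{N\varepsilon}+\sum_mK_m,\qquad K_m=(I_m-1)\min\Big\{\frac{G_m}{\sqrt\varepsilon},\frac{G_m^2}\varepsilon\Big\}.$$

*With $\gamma=1/(8\beta K)$, any $R\ge32\beta\vartheta K/\varepsilon$ gives $\mathcal E_R\le\varepsilon$.*

*Conversely, let the hierarchy be balanced, $R\ge2\max_mI_m$ and $\varepsilon<c\min\{G^2,\beta\vartheta\}$. If some $\gamma\le1/\beta$ gives $\mathcal E_R\le\varepsilon$ on all instances, then $R\ge c\beta\vartheta K/(M\varepsilon)$.*

*Proof.* See Appendix C for both statements.

**Insight 1:** If $G_m^2<\varepsilon$, tier $m$ contributes about $I_mG_m^2/\varepsilon$ to $K$. The bound (1) gives $I_mG_m/\sqrt\varepsilon$, and the restriction $\gamma=O(1/(\beta I_m))$ gives at least order $I_m$. Both can be larger by an unbounded factor. A tier with small gradients can therefore be aggregated much less often than these analyses allow.

For short intervals, finer information than $G_m$ helps. Let $f_m^j$ be the mean of $f_n$ over $\mathcal N_m^j$, and suppose that

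$$\sum_j\frac{|\mathcal N_m^j|}N\|\nabla_mf_m^j(w)-\nabla_mf(w)\|^2\le\zeta_m^2\quad\text{for all }w.\tag{3}$$

Assumption 2 implies (3) with $\zeta_m=G_m$.

**Theorem 3.** *Let $\mathcal H$ be a set of drifting tiers that satisfy $a_m\le1/4$ and (3). Impose the second-moment bound only on the drifting tiers outside $\mathcal H$. Then*

$$\mathcal E_R\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}N+2\sum_{m\notin\mathcal H,\,I_m>1}G_m^2\min\{a_m^2,4a_m\}+5\sum_{m\in\mathcal H}Z_m,$$

*where*

$$Z_m=a_m^2\zeta_m^2+a_m\beta\gamma\sigma_m^2\,\frac{J_m-1}N.$$

*Under the conditions of Theorem 2, some instance in this class attains a universal fraction of the bound.*

*Proof.* See Appendix D.

**Insight 2:** Only the dissimilarity between the entities of a tier matters, and only in the block they hold. The drift caused by noise scales with $(J_m-1)/N$, which favors upper tiers.

## V. Convergence Analysis of the Best Iterate

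The quantity $\mathcal E_R$ is the error of stopping at a uniformly random round and aggregating once. We now choose the stopping round more carefully, leaving the training unchanged. Define

$$P=\sum_mG_m^2\min\{a_m^2,1\},\qquad d_t=\beta\gamma\sum_{m:a_m>1}G_m^2\,\tau_m(t).$$

For a finite nonempty set $\mathcal S$ of rounds, put $t_{\mathcal S}=1+\max\mathcal S$.

**Theorem 4.** *Every such set satisfies*

$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}e_t\le\frac{4\vartheta/\gamma+t_{\mathcal S}\,(6P+2\beta\gamma\sigma^2/N)}{|\mathcal S|}+8\max_{t\in\mathcal S}d_t.$$

*Proof.* See Appendix E.

The right side involves only the parameters, so $\mathcal S$ can be chosen before training. For $R\le\infty$, let

$$\Lambda=\inf_{\mathcal S:\,t_{\mathcal S}\le R}\Big\{\frac{\vartheta/\gamma+Pt_{\mathcal S}}{|\mathcal S|}+\max_{t\in\mathcal S}d_t\Big\}.\tag{4}$$

Suppose that $\beta\gamma\sigma^2/N\le P+\vartheta/(\gamma R)$. This holds, for example, with the usual choice $\gamma\le\sqrt{N\vartheta/(\beta\sigma^2R)}$. Theorem 4 and the inequality $e_0\le2\beta\vartheta$ then give

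$$\inf_{t<R}e_t\le8\min\{G^2,\beta\vartheta,\Lambda\}.\tag{5}$$

The next result matches (5) for long intervals, whenever the top tier carries a constant share of $G^2$.

**Theorem 5.** *There is a universal constant $a_0$ with the following property. Let the hierarchy be balanced, let $R\le\infty$, and suppose that every drifting tier has $a_m\ge a_0$. Then some noiseless instance satisfying Assumptions 1 and 2 has*

$$e_t\ge c\min\{G_M^2,\beta\vartheta,\Lambda\}\quad\text{for every }t<R.$$

*Proof.* See Appendix F.

Define the *error floor* $\mathcal F$ as the supremum of $\inf_{t\ge0}e_t$ over all instances, with $\vartheta$ and $G_M$ finite but unrestricted. Let $\mu(x)$ be the long-run fraction of rounds with $d_t\le x$.

**Corollary 2.** *Under the conditions of Theorem 5, if $\beta\gamma\sigma^2/N\le P$, then*

$$\mathcal F=\Theta\Big(\min_{x\ge0}\Big\{x+\frac P{\mu(x)}\Big\}\Big).$$

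*In particular:*

1. *If all drifting tiers have the same interval $I$, then $\mathcal F=\Theta\big(P\sqrt{\beta\gamma I}\big)$.*
2. *If there are $k$ drifting tiers, with $G_m=G_0$ and pairwise coprime intervals in $[I,2I]$, then $\mathcal F=\Theta_k\big(G_0^2(\beta\gamma I)^{k/(k+1)}\big)$.*

*Proof.* See Appendix G.

**Insight 3:** With a common interval, the floor is approached by stopping at a random round among the first $\sqrt{I/(\beta\gamma)}$ rounds of a random period.

**Insight 4:** Aligning the tiers matters. In a client-edge-cloud system with $G_1=G_2$, the intervals $(I,I)$ give exponent $1/2$, while $(I,I-1)$ give exponent $2/3$. Aggregating one tier more often can thus raise the worst-case floor by an unbounded factor.

## VI. Conclusions

We have determined, up to a universal constant, the worst-case value of the quantity bounded in [3, Theorem 1]. Its dependence on each interval is first quadratic and then linear. The best iterate obeys a sublinear law governed by how often the tiers are simultaneously fresh.

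The lower bounds concern HSFL with a constant learning rate, and other algorithms may do better. Their constants, including $a_0$, are not optimized. Whether Theorem 4 is sharp when noise or short-interval tiers dominate its first term remains open.

## Appendix

Bold symbols denote $N$-tuples indexed by the clients, with inner product $\langle\mathbf u,\mathbf v\rangle_N=\frac1N\sum_n\langle u_n,v_n\rangle$. Let $\mathsf Q_m$ average within the groups of tier $m$, and let $\mathsf Q$ average over all clients. The maps $\mathsf Q_m$, $\mathsf Q$ and $\mathsf Q_m-\mathsf Q$ are orthogonal projections.

### A. Proof of Lemmas 1 and 2

Unrolling the updates since the last aggregation gives

$$\mathbf w_m^t-\mathsf Q\mathbf w_m^t=-\gamma\sum_{s=t-\tau_m(t)}^{t-1}(\mathsf Q_m-\mathsf Q)\mathbf g_m^s.\tag{6}$$

Each summand has second moment at most $G_m^2$. Immediately before an aggregation, the same identity holds with $I_m$ summands. Minkowski's inequality proves Lemma 1.

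For Lemma 2, first let $d$ vanish outside $\mathcal A$, and put $\psi(x)=f_n(x+d)-f_n(x)$. Then $|\psi|\le b:=\sum_{m\in\mathcal A}G_m\|d_m\|$ everywhere, and $\nabla\psi$ is $2\beta$-Lipschitz. Hence, for all $v$,

$$2b\ge\psi(w+v)-\psi(w-v)\ge2\langle\nabla\psi(w),v\rangle-2\beta\|v\|^2.$$

Taking $v=\nabla\psi(w)/(2\beta)$ gives $\|\nabla\psi(w)\|^2\le4\beta b$. For general $d$, move the blocks outside $\mathcal A$ separately and use Assumption 1. ∎

### B. Proof of Theorem 1

We first derive a descent inequality in the generality needed for Appendix E. Fix a set $\mathcal B$ of tiers. Let $\Pi$ apply $\mathsf Q_m$ to the blocks $m\in\mathcal B$ and $\mathsf Q$ to the others. The function $\Phi(\mathbf z)=\frac1N\sum_nf_n(z_n)$ has the $\beta$-Lipschitz gradient $(\nabla f_n(z_n))_n$. Put

$$\mathbf z^t=\Pi\mathbf w^t,\qquad\mathbf p^t=\Pi\nabla\Phi(\mathbf z^t),\qquad\mathbf q^t=\Pi\nabla\Phi(\mathbf w^t).$$

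Given the past, $\Pi\mathbf g^t$ has mean $\mathbf q^t$ and variance at most $\nu=\sigma^2/N+\sum_{m\in\mathcal B}G_m^2$. Smoothness and $\beta\gamma\le1$ give

$$\begin{aligned}\mathbb E\big[\Phi(\mathbf z^t-\gamma\Pi\mathbf g^t)-\Phi(\mathbf z^t)\big]&\le\mathbb E\Big[-\gamma\langle\mathbf p^t,\mathbf q^t\rangle_N+\frac\gamma2\|\mathbf q^t\|_N^2\Big]+\frac{\beta\gamma^2\nu}2\\&=\frac\gamma2\mathbb E\Big[\|\mathbf p^t-\mathbf q^t\|_N^2-\|\mathbf p^t\|_N^2\Big]+\frac{\beta\gamma^2\nu}2.\end{aligned}\tag{7}$$

Now take $\mathcal B=\emptyset$. The left side of (7) is $\mathbb E[f(\bar w^{t+1})-f(\bar w^t)]$, and $\mathbb E\|\mathbf p^t\|_N^2=e_t$. Define

$$\Gamma^t=\frac1N\sum_n\mathbb E\|\nabla f_n(w_n^t)-\nabla f_n(\bar w^t)\|^2,$$

and let $\bar\Gamma$ be its mean over $0\le t<R$. Telescoping yields

$$\mathcal E_R\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}N+\bar\Gamma.\tag{8}$$

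Lemma 2 with $\mathcal A=\{m:a_m>4\}$ and the Cauchy–Schwarz inequality give

$$\Gamma^t\le2\beta^2\sum_{m\notin\mathcal A}D_m^t+8\beta\sum_{m\in\mathcal A}G_m\sqrt{D_m^t}.\tag{9}$$

The age increases within each period, so its moments over $0\le t<R$ are at most those over a full period:

$$\frac1R\sum_{t<R}\tau_m(t)\le\frac{I_m-1}2,\qquad\frac1R\sum_{t<R}\tau_m(t)^2\le\frac{(I_m-1)^2}2.\tag{10}$$

Lemma 1, (9) and (10) bound $\bar\Gamma$ by the last term of (2). ∎

### C. Proof of Theorem 2 and Corollary 1

We use three conventions in all lower bounds.

*Signs.* Let the highest drifting tier have $J$ entities. Set $\varsigma_n=1$ under $\lfloor J/2\rfloor$ of them, $\varsigma_n=-1$ under another $\lfloor J/2\rfloor$, and $\varsigma_n=0$ elsewhere. Then $\varsigma$ is constant on every entity of every drifting tier, and

$$\sum_n\varsigma_n=0,\qquad\kappa:=\frac1N\sum_n\varsigma_n^2\in[2/3,1].$$

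Clients with $\varsigma_n\ne0$ are called *signed*.

*Units.* Put $\beta'=\beta/50$ and $\eta=\beta'\gamma\le1/50$. A coordinate $q$ of *mass* $W$ stands for the parameter $\sqrt Wq/\beta'$, and a function $H$ stands for the loss $H/\beta'$. The true partial derivative is then $\partial_qH/\sqrt W$, and a gradient step changes $q$ by $-\eta\,\partial_qH/W$. For our $C^1$ functions with piecewise smooth gradients, Assumption 1 holds if $|\nabla^2H[p,p]|\le50\sum_qW_qp_q^2$. Coordinates of mass zero are omitted.

*Rescaling.* Replace $F_n$ by $\theta F_n(\cdot/\sqrt\theta)$ and $w^0$ by $\sqrt\theta w^0$. This preserves smoothness. It multiplies the gap, the variances, the second moments, the squared dissimilarities and every $e_t$ by $\theta$.

We also need the following fact. Let $u_0=0$ and $u_{t+1}\ge(1-\eta)u_t+\eta b_t$. Suppose that $b_t\ge0$ has mean at least $b$ over each period of length $I$, that $R\ge2I$, and that $\eta R\ge1/50$. With $R_0=I\lfloor R/(2I)\rfloor\in[R/4,R/2]$, unrolling gives

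$$\frac1R\sum_{t<R}u_t\ge\frac1R\sum_{s<R_0}b_s\big(1-(1-\eta)^{R-1-s}\big)\ge cb.\tag{11}$$

Let $h$ be the Huber function, with $h(0)=0$ and $h'(u)=\max\{-1,\min\{u,1\}\}$. We use three components, each with coordinates of a common mass $W$. All three satisfy the Hessian condition.

*a) Gap component.* Let $H_n=Wh(u)$ and $u^0=1+\eta R$. Then $u^t=u^0-\eta t\ge1$, so $e_t=W$ for $t<R$. The second moment is at most $W$. The gap is at most $W(1+\eta R)/\beta'\le51W\gamma R$.

*b) Noise component.* Let the sample loss be $W(h(u)+\xi u)$, where $\xi$ is a uniform random sign, and let $u^0=0$. The gap is $0$, the variance is $W$, and the second moment is at most $2W$. All copies of $u$ stay in $[-1,1]$, where the dynamics are linear. Therefore

$$e_t=\frac{W\eta}N\cdot\frac{1-(1-\eta)^{2t}}{2-\eta}.$$

The rounds $t\ge R/2$ give $\mathcal E_R\ge cW\beta\gamma/N$.

*c) Drift component.* Place $y$ in a drifting tier $m$ and $u$ in any tier, both starting at $0$. Set

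$$\alpha=3\eta(I_m-1),\qquad\lambda=\min\{1,\alpha^{-1/2}\},\qquad\rho=\frac1{\alpha\lambda}\ge\lambda.$$

Given $V>0$, take $W=V/\rho^2=V\min\{\alpha^2,\alpha\}$ and

$$H_n=W\big[1-\cos u-\varsigma_n\big(2\rho y+\sin(\lambda y)\sin u\big)\big].$$

The mean of the $H_n$ is $W(1-\cos u)$, so the gap is $0$. The squared gradients in $y$ and $u$ are at most $9V$ and $4W$.

By induction, the signed clients share the same $\tilde y=\varsigma_ny_n$ and the same $u$, and the others have $y_n=0$. Each aggregation of tier $m$ therefore resets $\tilde y$ to $0$. Each step raises $\tilde y$ by an amount in $[\eta\rho,3\eta\rho]$, so

$$\frac{\tau_m(t)}{3(I_m-1)}\le\lambda\tilde y^t\le1.$$

A client's step maps $u$ to $u-\eta(\sin u-r\cos u)$, where $r=\varsigma_n^2\sin(\lambda\tilde y)\in[0,1]$. This map is increasing and preserves $[0,\pi/4]$. On that interval it is at least $(1-\eta)u+\eta r/\sqrt2$. Averaging preserves both the interval and the mean. Since $\kappa\ge2/3$ and $\sin x\ge x/2$ on $[0,1]$,

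$$\bar u^{t+1}\ge(1-\eta)\bar u^t+\eta\,\frac{\tau_m(t)}{13(I_m-1)}.$$

We have $e_t=W\sin^2\bar u^t$. Thus (11) and Jensen's inequality give $\mathcal E_R\ge cW$, which is of order $V\min\{a_m^2,4a_m\}$.

*Assembly.* We may assume $G>0$. Put $\pi_k=G_k^2/G^2$. In each tier $k$, use separate coordinates for:

- a gap component with $W=\pi_k\vartheta/(\gamma R)$;
- a noise component with $W=\sigma_k^2$;
- for each drifting tier $m$, the coordinate $u$ of a drift component with $V=\pi_kG_m^2$.

The sum of these losses is $\beta$-smooth and has $\mathcal E_R\ge cB$. Its gap is at most $51\vartheta$. Tier $k$ has variance $\sigma_k^2$ and second moment at most

$$C(G_k^2+\pi_kB)=CG_k^2(1+B/G^2).$$

Rescaling by $\theta=c/(1+B/G^2)$ proves Theorem 2.

The result also holds for the layer-wise constants $\sigma_l\le G_l$ of [3]. To see this, spread each coordinate of tier $k$ over its layers along a unit vector. Use squared entries $\sigma_l^2/\sigma_k^2$ for the noise component and $G_l^2/G_k^2$ for the others.

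*Corollary 1.* With $\gamma=1/(8\beta K)$, the term of tier $m$ in (2) is at most $\varepsilon K_m/(2K)$, and the noise term is $\sigma^2/(8NK)$. Their total is at most $\varepsilon/2$. The first term is at most $\varepsilon/2$ by the choice of $R$.

For the converse, suppose first that $\beta\gamma R<1$. A gap component then has gap at most $51W/\beta$. Gap components alone give error $c\min\{G^2,\beta\vartheta\}>\varepsilon$, which rules out this case.

Hence Theorem 2 applies and forces $B\le C\varepsilon$. This implies $\beta\gamma K_m\le C$ for each $m$, and $\beta\gamma\sigma^2/(N\varepsilon)\le C$. Thus $\beta\gamma K\le CM$. Combining this with $\vartheta/(\gamma R)\le C\varepsilon$ finishes the proof. ∎

### D. Proof of Theorem 3

*Upper bound.* Let $\Gamma_m^t$ be the contribution of block $m$ to $\Gamma^t$. These quantities are finite, because the gradients are Lipschitz and the variances are finite.

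For $m\in\mathcal H$, split $g_{m,n}^s$ in (6) into three parts: its noise, $\nabla_mf_n(\bar w^s)$, and $\nabla_mf_n(w_n^s)-\nabla_mf_n(\bar w^s)$. The noises are uncorrelated across clients and rounds, and the $N\times N$ matrix $\mathsf Q_m-\mathsf Q$ has trace $J_m-1$. With $\tau=\tau_m(t)$, we obtain

$$D_m^t\le3\gamma^2\Big[\tau\sigma_m^2\frac{J_m-1}N+\tau^2\zeta_m^2+\tau\sum_{s=t-\tau}^{t-1}\Gamma_m^s\Big].$$

Each $s$ occurs for at most $I_m-1$ values of $t$. Averaging over time and using (10) gives

$$\beta^2\bar D_m\le\tfrac32Z_m+3a_m^2\bar\Gamma_m.$$

Insert this into (9), and treat the other tiers as in Appendix B:

$$\bar\Gamma\le\sum_{m\notin\mathcal H,\,I_m>1}G_m^2\min\{a_m^2,4a_m\}+3\sum_{m\in\mathcal H}Z_m+\tfrac38\bar\Gamma.$$

Solving for $\bar\Gamma$ and applying (8) proves the bound.

*Lower bound.* Use the assembly of Appendix C with $\pi_M=1$ and all other $\pi_k=0$. For $m\in\mathcal H$, take $V=\zeta_m^2$. This produces every term except the noise part of $Z_m$.

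For that part, add to tier $m$ a coordinate $u$ of mass $W=\sigma_m^2$, starting at $0$. Give all clients the sample loss $W(u^2/2-u|u|/4+\xi u)$. It adds no gap and no dissimilarity. With $b_t=\frac1{2N}\sum_n\mathbb E|u_n^t|$,

$$\mathbb E\bar u^{t+1}=(1-\eta)\mathbb E\bar u^t+\eta b_t.$$

Let $i=\lfloor I_m/2\rfloor$, and let $t$ and $t+i$ lie in the same period. The noise in $u_n^{t+i}-u_n^t$ is $\eta J_m/N$ times a sum of $iN/J_m$ independent signs. A sum of $r$ signs has fourth moment at most $3r^2$, so its mean absolute value is at least $\sqrt{r/3}$ by Hölder's inequality. Therefore

$$\eta\sqrt{\frac{iJ_m}{3N}}\le2b_t+2b_{t+i}+3\eta\sum_{s=t}^{t+i-1}b_s.$$

Sum over the $I_m-i\ge I_m/2$ admissible values of $t$, and use $3\eta i\le1$. The mean of $b_t$ over each period is then at least $c\eta\sqrt{I_mJ_m/N}$.

This coordinate contributes at least $W(\mathbb E\bar u^t)^2/4$ to $e_t$. By (11), it contributes at least $c\sigma_m^2\eta^2I_mJ_m/N$ to $\mathcal E_R$. Rescaling by a universal constant restores all constraints. ∎

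### E. Proof of Theorem 4

Use (7) with $\mathcal B=\{m:a_m>1\}$. Put $T=t_{\mathcal S}$ and $P_{\mathcal B}=\sum_{m\in\mathcal B}G_m^2$.

The tuple $\mathbf z^{t+1}$ is obtained from $\mathbf z^t-\gamma\Pi\mathbf g^t$ by aggregating those blocks of $\mathcal B$ that are due. Each $f_n$ is $G_m$-Lipschitz in block $m$. By Lemma 1, aggregating that block raises $\mathbb E\Phi$ by at most $\gamma I_mG_m^2$. For the same reason,

$$\mathbb E\Phi(\mathbf z^T)\ge\inf f-\gamma\sum_{m\in\mathcal B}\tau_m(T)G_m^2.$$

Since $I_m\lfloor T/I_m\rfloor+\tau_m(T)=T$, these losses total at most $\gamma TP_{\mathcal B}$.

Next, $\|\mathbf p^t-\mathbf q^t\|_N\le\beta\|\mathbf z^t-\mathbf w^t\|_N$. By Lemma 1 and (10),

$$\sum_{t<T}\mathbb E\|\mathbf p^t-\mathbf q^t\|_N^2\le\frac T2(P-P_{\mathcal B}).$$

Summing (7) now gives

$$\sum_{t<T}\mathbb E\|\mathbf p^t\|_N^2\le\frac{2\vartheta}\gamma+T\Big(3P+\frac{\beta\gamma\sigma^2}N\Big).\tag{12}$$

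The vector $\frac1N\sum_n\nabla f_n(z_n^t)$ is the mean of $\mathbf p^t$, so its norm is at most $\|\mathbf p^t\|_N$. The difference $z_n^t-\bar w^t$ vanishes outside $\mathcal B$. Lemmas 1 and 2 therefore give

$$\frac1N\sum_n\mathbb E\|\nabla f_n(z_n^t)-\nabla f_n(\bar w^t)\|^2\le4d_t.$$

Hence $e_t\le2\mathbb E\|\mathbf p^t\|_N^2+8d_t$. Average over $\mathcal S$ and apply (12). ∎

### F. Proof of Theorem 5

The instance keeps a top-tier coordinate $u$ on a steep slope. When $d_t$ is large, the drift raises a periodic barrier that holds $u$ and slowly carries it uphill. When $d_t$ is small, $u$ can slide down. The definition of $\Lambda$ ensures that such rounds are too rare for $u$ to reach the bottom.

**Lemma 3.** *Let $\varphi_{s+1}=\varphi_s-\eta(\omega_s\sin\varphi_s+r_s)$, where $\eta\le1/50$, $0\le\omega_s\le6$ and $|r_s|\le2$. Let $n_t$ count the steps $s<t$ with $\omega_s<4$. Then*

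$$\varphi_t\ge\varphi_0-2\pi-48\eta n_t.$$

*Proof.* Let $\mathcal Z$ be the set of points within $\pi/6$ of $-\pi/2+2\pi\mathbb Z$, and put $\Psi(\varphi)=6\int_0^\varphi\mathbf 1_{\mathcal Z}$. The function $\Psi(\varphi)-\varphi$ is periodic, with oscillation at most $2\pi$.

Every step has length at most $8\eta<\pi/6$. A step that meets $\mathcal Z$ therefore starts where $\sin\varphi_s\le-1/2$, and it is nonnegative if $\omega_s\ge4$. Thus $\Psi$ can decrease only when $\omega_s<4$, and then by at most $48\eta$. ∎

*The instance.* We use the conventions of Appendix C. Choose $a_0$ so that $\eta I_m\ge216000$ for all drifting tiers. Sums over $m$ below run over these tiers, so $P=\sum_mG_m^2$.

We may assume $\Lambda>0$. Since $|\mathcal S|\le t_{\mathcal S}$, we have $\Lambda\ge P$. Put

$$W=\max\{P,\Lambda/43200\}\le\Lambda,\qquad\rho_m=G_m^2/W,\qquad\delta=1/15.$$

Then $\sum_m\rho_m\le1$. Tier $m$ holds a coordinate $y_m$ of mass $G_m^2$. The top tier holds coordinates $x_m$ of mass $G_m^2$ and a coordinate $u$ of mass $W$.

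Let $\chi=\sin$ on $[-\pi/2,\pi/2]$, extended continuously by constants. For client $n$, define

$$v=\sum_m\rho_m\varsigma_ny_m,\qquad\varphi=u-\delta\sum_m\rho_mx_m,\qquad\psi_m=x_m-\delta\varsigma_ny_m,$$

$$H_n=Wh(u)-6\varsigma_n^2\Big[W\chi(v)\cos\varphi+\sum_mG_m^2\cos\psi_m\Big]-8\varsigma_n\sum_mG_m^2y_m.$$

Start from $x_m=y_m=0$ and $u^0=488+96\beta'\vartheta/\Lambda$.

*Its constants.* Take a direction $p$ with $\sum_qW_qp_q^2=1$, and let dots denote derivatives along $p$. The Cauchy–Schwarz inequality gives

$$W\dot v^2\le1,\qquad W\dot\varphi^2\le2,\qquad\sum_mG_m^2\dot\psi_m^2\le2.$$

Hence $|\nabla^2H_n[p,p]|\le1+6(1+\sqrt2)^2+12<50$, and Assumption 1 holds.

The squared gradient is at most $225G_m^2$ in tier $m$, and at most $49(W+P)\le98\Lambda$ in the top tier. The linear terms cancel in the mean over clients. The gap is therefore at most

$$W(u^0+24)/\beta'\le C(\Lambda/\beta+\vartheta).$$

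*Its dynamics.* The signed clients share the values $\tilde y_m=\varsigma_ny_{m,n}$, and the others have $y_{m,n}=0$. Thus $\bar y_m=0$ at all times, and aggregation resets $\tilde y_m$ to $0$. Before aggregation, one step makes the changes

$$\begin{aligned}\Delta\tilde y_m&=\eta\big(8+6\chi'(v)\cos\varphi+6\delta\sin\psi_m\big)\in[\eta,15\eta],\\\Delta x_m&=-6\kappa\eta\big(\sin\psi_m-\delta\chi(v)\sin\varphi\big)\in[-7\eta,7\eta],\\\Delta u&=-\eta\big(h'(u)+6\kappa\chi(v)\sin\varphi\big).\end{aligned}$$

Within a period of tier $m$, up to the moment before aggregation, $\psi_m$ satisfies Lemma 3 with $\omega_s=6\kappa\ge4$. So $x_m$ gains at least $\delta\eta\tau-2\pi$ in the first $\tau\le I_m$ steps of each period. Summing over periods,

$$x_m^t\ge\delta\eta t-2\pi(t/I_m+1)\ge\delta\eta t/2-2\pi.$$

The phase $\varphi$ is unaffected by aggregation. It satisfies Lemma 3 with $\omega_s=6\kappa\chi(v^s)$, where $v^s\ge\eta\sum_m\rho_m\tau_m(s)\ge0$. Since $u=\varphi+\delta\sum_m\rho_mx_m$, we obtain

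$$u^t\ge u^0-7-48\eta n_t+\frac{\eta tP}{450W}.\tag{13}$$

Every round $s$ counted by $n_t$ has $v^s<\pi/2$, and hence

$$\eta\sum_m\rho_m\tau_m(s)<2.\tag{14}$$

*Counting these rounds.* Fix $t<R$. There are two cases.

If $W=\Lambda/43200$, then (14) gives $d_s<100W\le\Lambda/2$. Taking the counted rounds as $\mathcal S$ in (4) yields $n_t\le2(\vartheta/\gamma+Pt)/\Lambda$. This is also true when $n_t=0$. Thus

$$48\eta n_t\le\frac{96\beta'\vartheta}\Lambda+\frac{\eta tP}{450W}.$$

If $W=P$, then $\sum_m\rho_m=1$. By (14) and Markov's inequality, the tiers with $\tau_m(s)\le4/\eta$ have total weight at least $1/2$ in every counted round. Tier $m$ has at most $(5/\eta)(t/I_m+1)$ such rounds before $t$. Thus

$$48\eta n_t\le480\sum_m\rho_m(t/I_m+1)\le480+\frac{\eta t}{450}.$$

In both cases (13) gives $u^t\ge1$.

*Conclusion.* At $\bar w^t$, every $y_m$ is $0$, so $\chi(v)=0$ for every client. The true partial derivative of $f$ in $u$ is then $\sqrt Wh'(u^t)=\sqrt W$. Hence $e_t\ge W\ge c\Lambda$ for all $t<R$. Rescaling by

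$$\theta=c\min\{1,\ \beta\vartheta/\Lambda,\ G_M^2/\Lambda\}$$

enforces the bounds on the gap and the second moments, and proves the theorem. ∎

### G. Proof of Corollary 2

Let $T$ be a period of $d_t$, and put $\Lambda_\infty=\min_x\{x+P/\mu(x)\}$. Take $R=\infty$ in (4). The sets $\{s<t:d_s\le x\}$, with $t\to\infty$, show that $\Lambda\le\Lambda_\infty$.

Conversely, a set $\mathcal S$ with $\max_{t\in\mathcal S}d_t=x$ has $|\mathcal S|\le\mu(x)(t_{\mathcal S}+T)$. Thus $\Lambda=\Lambda_\infty$ whenever $\vartheta\ge\gamma PT$. Now (5) and Theorem 5, with $\vartheta$ and $G_M$ large, give the general formula.

In the coprime case, we may take $I$ to be the smallest interval. Put $a=\beta\gamma I\ge1$. Then

$$\Lambda_\infty=G_0^2\min_{j\ge0}\Big\{\beta\gamma j+\frac k{\mu_j}\Big\},$$

where $j$ is an integer and $\mu_j$ is the fraction of rounds with $\sum_m\tau_m(t)\le j$.

By the Chinese remainder theorem, the ages are independent and uniform over a period. With $r=(j+1)/I$, this gives $\mu_j\le r^k$ for all $j$. For $j<I$, it also gives

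$$\mu_j=\binom{j+k}k\Big/\prod_mI_m\ge\frac{r^k}{2^kk!}.$$

Since $\beta\gamma\le1$, the expression being minimized is at least $\frac12(ar+r^{-k})\ge\frac12a^{k/(k+1)}$. The choice $j+1=\lceil Ia^{-1/(k+1)}\rceil$ attains this order.

For equal intervals, $d_t=\beta\gamma P\,(t\bmod I)$. The same calculation then applies with $k=1$ and $G_0^2=P$. ∎
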